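# Branch-and-Bound Trees of Compact Linearizations for Binary Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compact linearization technique replaces the three Glover–Woolsey inequalities per product of binary variables by far fewer constraints. We ask how much branching is needed to make up for this, on objective functions for which the Glover–Woolsey linearization needs no branching at all. For the compact linearization of a cardinality equation, a single product can already force an almost complete enumeration of the feasible set $X$. No other small system of constraints avoids the effect: every linearization of the products of $n$ variables with $o(n^2)$ constraints needs $|X|\,2^{-o(n)}$ leaves, even if arbitrary disjunctions on the binary variables are allowed. We also determine where exponential growth sets in. If $X$ contains a constant fraction of all binary vectors, then every linearization without auxiliary variables that has at most $3-\varepsilon$ constraints per product needs $2^{\Omega(n)}$ leaves. The constant $3$ is best possible.

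## 1 Introduction

We study binary quadratic programs (BQPs) in variables indexed by $N=\{1,\dots,n\}$, $n\ge 2$:

$$
\begin{aligned}
\min\;& f(x)\\
\text{s.t. }& \textstyle\sum_{i\in N}\alpha^k_i x_i=\beta^k && \text{for all } k\in K_E &&(1)\\
& \textstyle\sum_{i\in N}\alpha^k_i x_i\le\beta^k && \text{for all } k\in K_I &&(2)\\
& x\in\{0,1\}^n .
\end{aligned}
$$

Here $f$ is quadratic, $K=K_E\cup K_I$, all $\beta^k$ are positive, and the matrix $A=(\alpha^k_i)$ is nonnegative and has no zero column. Further constraints on $x$ may be present. The feasible set $X$ can therefore be any nonempty subset of $\{0,1\}^n$.

Let $P$ be the set of all $p=\binom n2$ unordered pairs of distinct indices. Glover and Woolsey (1974) model the product $x_ix_j$ by a continuous variable $y_{ij}\in[0,1]$ subject to

$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1. \tag{3}$$

The compact linearization of Mallach (2018b) instead multiplies (1) and (2) by variables and their complements. It needs at most $2n|K|$ constraints in place of $3p$. Mallach shows that these imply (3) at all binary points. For fractional points he shows this in three special cases, all with unit coefficients and right hand side one or two, and he remarks that it fails in general.

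Inequalities that hold at all binary points can be enforced by branching. The question of this paper is how much branching that takes. To isolate this cost, we consider only *easy* objective functions, whose optimal value follows from (3) and $y\ge0$ alone.

We first show that, outside such special cases, a compact linearization can require the enumeration of a constant fraction of $X$ (Sect. 4). We then prove that small size itself is the cause (Sect. 5). For $X=\{0,1\}^n$ and $5n\le m\le n^2$, the best linearization with $m$ constraints has a worst-case number of leaves between

$$2^{\,n-O\left(\frac mn\log\frac{2n^2}{m}\right)}\qquad\text{and}\qquad 2^{\,n-\Omega\left(\frac mn\right)} .$$

Similar lower bounds hold for other feasible sets and for approximate optimization. Our main result, Theorem 12, states that for dense $X$, saving any fixed percentage of the $3p$ inequalities (3) already leads to exponential trees, whatever constraints in $x$ and $y$ take their place. For $X=\{0,1\}^n$ and arbitrary continuous auxiliary variables, the threshold moves from $3p$ to $p$.

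## 2 Related Results on Linearizations and Tree Sizes

Compact linearizations go back to Liberti (2007) and Mallach (2018a), who treat assignment constraints. The general technique of Mallach (2018b) was developed further and tested computationally under the name *inductive linearization* (Mallach 2021, 2024). Punnen and Kaur (2024) compare a range of classical and modified linearizations, and Walter (2024) studies the number of additional variables that a linearization needs.

The closest predecessor of Theorem 12 is the result of Padberg (1989) that the inequalities (3) define facets of the Boolean quadric polytope. It shows that, for $X=\{0,1\}^n$, all $3p$ of them are needed if no branching is allowed. It does not say what happens once branching is allowed.

Exponential lower bounds for variable branching are due to Jeroslow (1974) and Chvátal (1980). For general disjunctions they were obtained by Dadush and Tiwari (2020), Dey and Shah (2022), Dey et al. (2023), and Gläser and Pfetsch (2024). The lot-sizing bound of Dey and Shah is closest to our work. They average two optimal solutions in one leaf and then improve the continuous variables. We use the same device, applied to larger sets of solutions.

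Each of these bounds concerns particular formulations. Bounds for all small mixed-integer formulations of a problem, such as those of Cevallos et al. (2018), rest on large extension complexity. That is not available here, since one linear program of size $O(n^2)$ handles all our objective functions. We are not aware of an earlier superpolynomial bound for all linearizations of a given size on such functions.

## 3 Linearizations and Their Trees

For $x\in\{0,1\}^n$ let $y(x)=(x_ix_j)_{\{i,j\}\in P}$. For $Z\subseteq N$ let $X_Z=\{x\in X\mid x_i=1\text{ for all }i\in Z\}$. We write $\binom n{\le k}=\sum_{l\le k}\binom nl$, and $\log$ is the binary logarithm.

Consider a finite system $\mathcal L$ of linear equations and inequalities in $x\in[0,1]^n$, $y\in[0,1]^P$ and possibly continuous *auxiliary variables* $z$. Let $R$ be the projection of its solution set onto $(x,y)$. We call $\mathcal L$ a *linearization* of $X$ if

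$$\{(x,y)\in R\mid x\in\{0,1\}^n\}=\{(x,y(x))\mid x\in X\}.$$

Its *size* is the number of constraints, not counting the bounds $0\le y\le1$, bounds on single auxiliary variables, and constraints on $x$ alone. The $y$-coefficients of the counted constraints form a matrix $D$ with one column per pair.

The four *terms* of a pair $\{i,j\}$ are

$$x_ix_j,\qquad x_i(1-x_j),\qquad (1-x_i)x_j,\qquad (1-x_i)(1-x_j).$$

A function $f$ is *easy* if it is a nonnegative combination of terms and vanishes somewhere on $X$. Let $\hat f(x,y)$ be the affine function obtained by replacing each $x_ix_j$ by $y_{ij}$. The linearized terms are the slacks of $y_{ij}\ge0$ and (3). For easy $f$, the BQP and its Glover–Woolsey relaxation thus both have optimal value zero.

A *cover* is a finite family of convex sets $L\subseteq\mathbb R^n$, called *leaves*, whose union contains $X$. The *value* of a leaf is

$$\inf\{\hat f(x,y)\mid (x,y)\in R,\ x\in L\}.$$

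Let $T(\mathcal L,f)$ be the least number of leaves in a cover whose values are all nonnegative. Let $T(\mathcal L)$ be its maximum over all easy $f$. Then $1\le T(\mathcal L)\le|X|$, and $T(\mathcal L)=1$ for the Glover–Woolsey linearization.

Every LP-based branch-and-bound tree that proves optimality by branching on $x$ yields such a cover. It may use arbitrary linear disjunctions and arbitrary locally valid cutting planes in $x$. The model does not include symmetry handling, branching on $y$, or constraints in $y$ that are chosen with knowledge of the objective coefficients.

For nonempty $C\subseteq X$, let $(\bar x,\bar y)$ be the barycenter of the points $(x,y(x))$, $x\in C$, and put

$$W(C)=\{\Delta\in\mathbb R^P\mid (\bar x,\bar y\pm\lambda\Delta)\in R\text{ for some }\lambda>0\}.$$

This is a linear space. It consists of those $\Delta$ for which $(0,\Delta)$ is parallel to the smallest face of $R$ containing these points. A pair $\{i,j\}$ *varies* on $C$ if $x_ix_j$ is not constant on $C$, that is, if $0<\bar y_{ij}<1$. The following is immediate.

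**Observation 1.** *(a) If $D\Delta=0$ and $\Delta$ is supported on pairs that vary on $C$, then $\Delta\in W(C)$.*

*(b) Suppose there are no auxiliary variables. If $\Delta$ is orthogonal to the $y$-coefficient vector of every constraint and bound that is tight at all $(x,y(x))$, $x\in C$, then $\Delta\in W(C)$.*

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_r$ be terms, not necessarily distinct, with pairs $e_1,\dots,e_r$. Suppose that the set $X_0$ of their common zeros in $X$ is nonempty. Then there is an easy function $f=\sum_l w_l\sigma_l$, with positive integer weights of $O(n^3)$ bits, and a partition of $X_0$ into at most $T(\mathcal L,f)$ classes, such that for every nonempty subset $C$ of a class,*

$$\Delta_{e_1}=\dots=\Delta_{e_r}=0\qquad\text{for all }\Delta\in W(C).\tag{4}$$

*Proof.* The smallest face of $R$ containing a set of points is determined by at most $n+p+1$ of them. So there are at most $h=2^{n(n+p+1)}$ different spaces $W(C)$. In each space that violates (4), fix a violating vector $\Delta$.

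Adding $\Delta$ to $y$ changes $\hat f$ by $\sum_l \pm w_l\Delta_{e_l}$, where the signs depend only on the terms. This is a nonzero linear form in $w$. As $h$ hyperplanes cannot cover $\{1,\dots,h+1\}^r$, we can choose $w$ in this grid such that none of the forms vanishes.

Take a cover with $T(\mathcal L,f)$ leaves of nonnegative value, and form the classes by assigning each $x\in X_0$ to a leaf containing it. If $C$ lies in a class, then $\bar x$ lies in the corresponding leaf and $\hat f(\bar x,\bar y)=0$. If (4) failed, $\hat f$ would be negative at one of the points $(\bar x,\bar y\pm\lambda\Delta)\in R$. ∎

**Remark 3.** The functions constructed below have many optimal solutions and use only some of the products. Neither feature is essential. Let $x^*\in X$ be a zero of $f$, and let $g$ be the sum of the $3p$ terms that vanish at $x^*$. For small $\lambda>0$, the easy function $f+\lambda g$ involves every product, and $(x^*,y(x^*))$ is the *unique* optimum of its Glover–Woolsey relaxation. Moreover, $T(\mathcal L,f+\lambda g)\ge T(\mathcal L,f)$. Indeed, it suffices to consider the finitely many leaves $\operatorname{conv}C$, $C\subseteq X$, and those of negative value keep a negative value.

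## 4 Tree Sizes of Compact Linearizations

With the convention $y_{jj}=x_j$, a compact linearization adds to the constraints on $x$ a selection of

$$
\begin{aligned}
\textstyle\sum_i\alpha_i^k y_{ij}&=\beta^kx_j && k\in K_E,\ j\in N, &&(5)\\
\textstyle\sum_i\alpha_i^k y_{ij}&\le\beta^kx_j && k\in K_I,\ j\in N, &&(6)\\
\textstyle\sum_i\alpha_i^k (x_i-y_{ij})&\le\beta^k(1-x_j) && k\in K_I,\ j\in N. &&(7)
\end{aligned}
$$

We call $j$ the *multiplier* of such a constraint. Mallach's Conditions 1–3 require that every occurring variable $y_{ij}$ appears

- in a constraint (5) or (6) with multiplier $j$,
- in a constraint (5) or (6) with multiplier $i$, and
- in a constraint (5) or (7).

They guarantee $y_{ij}=x_ix_j$ for binary $x$ (Mallach 2018b, Theorem 4).

Let $\mathcal L_A$ be the linearization that contains all of (5)–(7). Deleting constraints cannot increase the value of a leaf. Our lower bounds for $\mathcal L_A$ thus hold for every compact linearization that provides the products in the objective.

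For $u,v\in\ker A$ with disjoint supports, define $u\circ v\in\mathbb R^P$ by $(u\circ v)_{ij}=u_iv_j+u_jv_i$. Since $\sum_{i\ne j}\alpha^k_i(u\circ v)_{ij}=(Au)_kv_j+(Av)_ku_j=0$, we have

$$D(u\circ v)=0.\tag{8}$$

### 4.1 One Constraint and One Product

**Theorem 4.** *Let $|K|=1$, $Z=\{1,2\}$, $X_Z\neq\emptyset$ and $f=(1-x_1)(1-x_2)$. Then every cover with fewer than $|X_Z|/(n-1)$ leaves has a leaf of negative value with respect to $\mathcal L_A$. If the constraint is $\sum_ix_i=\beta$, the cover even has a leaf of value $-1$, which is what the variable bounds alone give.*

*Proof.* Some leaf contains a set $C\subseteq X_Z$ with $|C|>n-1$. Let $I\supseteq Z$ be the set of coordinates that equal one throughout $C$. At most $n-1$ members of $C$ have fewer than two ones outside $I$. So some member has two ones $h,l\notin I$.

Let $\alpha_i$ be the coefficients of the constraint and $\mathbf e_i$ the unit vectors, and put

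$$\Delta^{hl}=\Big(\frac{\mathbf e_1}{\alpha_1}-\frac{\mathbf e_h}{\alpha_h}\Big)\circ\Big(\frac{\mathbf e_2}{\alpha_2}-\frac{\mathbf e_l}{\alpha_l}\Big).$$

This vector is positive on $\{1,2\}$, where $\bar y_{12}=1$. Its other nonzero entries belong to $\{1,l\}$, $\{2,h\}$ and $\{h,l\}$, which vary on $C$. By (8), the point $(\bar x,\bar y-\lambda\Delta^{hl})$ lies in $R$ for small $\lambda>0$, and $\hat f$ is negative there.

For the cardinality equation, all Hamming distances in $C$ are even. They cannot all equal two, since an equidistant set in $\mathbb R^{n-2}$ has at most $n-1$ points. Hence there are $x,x'\in C$ such that $x$ has two ones $h,l$ that $x'$ lacks, and $x'$ has two ones $h',l'$ that $x$ lacks.

At the midpoint of $(x,y(x))$ and $(x',y(x'))$, the six pairs other than $\{1,2\}$ in the supports of $\Delta^{hl}$ and $\Delta^{h'l'}$ have value $\frac12$. Subtracting $\frac12(\Delta^{hl}+\Delta^{h'l'})$ gives a point of $R$ with $x_1=x_2=1$ and $y_{12}=0$. ∎

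### 4.2 Linearly Dependent Columns

**Theorem 5.** *Suppose that the columns of $A$ indexed by $Z$ are linearly dependent. Then $T(\mathcal L_A)\ge|X_Z|/2^{\operatorname{rank}A}$. If $K=K_E$, then $T(\mathcal L_A)\ge|X_Z|$.*

*Proof.* Assume $X_Z\ne\emptyset$. Choose $u\in\ker A$ supported on $Z$, and $i\in Z$ with $u_i\neq0$. Apply Lemma 2 to the terms $(1-x_i)x_j$, $j\notin Z$, which vanish on $X_Z$.

Let $C$ be a nonempty intersection of a class with $X_Z$, and let $F$ be the set of coordinates that are not constant on $C$. All pairs between $Z$ and $F$ vary on $C$. If $v\in\ker A$ is supported on $F$, then $u\circ v\in W(C)$ by (8) and Observation 1(a). Now (4) gives $u_iv_j=0$ for all $j\in F$, so $v=0$.

Thus $|F|\le\operatorname{rank}A$ and $|C|\le2^{\operatorname{rank}A}$. If $K=K_E$, the difference of any two members of $C$ is such a vector $v$, so $|C|=1$. ∎

Let $\rho=\operatorname{rank}A$, and suppose that every solution has at least $s>\rho$ ones. By averaging, some $Z$ of size $\rho+1$ satisfies $|X_Z|\ge|X|\binom s{\rho+1}/\binom n{\rho+1}$. For fixed $|K|$ and $s=\Omega(n)$, we obtain $T(\mathcal L_A)=\Theta(|X|)$.

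Assignment equations escape this bound. For them, the columns selected by a solution have disjoint supports, so $X_Z$ is empty whenever the columns in $Z$ are dependent.

### 4.3 A Remedy by Cutting Planes

The situation changes if cutting planes may involve $y$. A lift-and-project cut (Balas et al. 1993) is an inequality that is valid for both faces $x_j=0$ and $x_j=1$ of the current relaxation, for some $j$.

**Observation 6.** *For a compact linearization satisfying Conditions 1–3, two rounds of lift-and-project cuts yield (3) for all occurring products.*

*Proof.* The inequality $y_{ij}\le x_j$ holds for $x_j=0$ by (5) or (6), and for $x_j=1$ by the upper bound on $y_{ij}$. So the first round yields all inequalities of this type.

Next, let $y_{ij}$ appear in a constraint (5) or (7), say with multiplier $j$. For $x_j=1$ this gives $\sum_h\alpha^k_h(x_h-y_{hj})\le0$, where we use (1) in the case of (5). All summands are nonnegative after the first round, so $y_{ij}=x_i$. Hence $y_{ij}\ge x_i+x_j-1$ holds for $x_j=1$, and it is trivial for $x_j=0$. ∎

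## 5 Tree Sizes of Arbitrary Linearizations

From now on, $\mathcal L$ is any linearization of size at most $m$, where $m\geq 1$. Auxiliary variables are allowed except in Sect. 5.3.

### 5.1 Almost Complete Enumeration

**Theorem 7.** *Let $X'\subseteq X$ be a nonempty set of solutions with at least $s>0$ and at most $s'$ ones each. Put $a=\lceil 2m/s\rceil$ and $k=1+\lceil\log\binom{s'}{\le a}\rceil$. If $k\le s/2$, then*

$$T(\mathcal L)\ \ge\ \frac{|X'|}{2\binom n{\le a}}\Big(\frac s{2n}\Big)^k .$$

*Proof.* Let $x\in X'$ have support $U$, and let $F\subseteq U$ with $|F|=a$. Let $H$ be the set of pairs between $F$ and $U\setminus F$. Call $i\in U\setminus F$ *rigid for $(U,F)$* if every $\Delta\in\ker D$ supported on $H$ vanishes on all pairs $\{i,j\}$, $j\in F$. The columns of $D$ for all pairs between a rigid index and $F$ are linearly independent. So at most $m/a\le|U|/2$ indices are rigid.

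Call a $k$-set $Z\subseteq U$ *good for $x$* if there is no such $F$ for which all elements of $Z$ are rigid. There are at most $2^{k-1}$ sets $F$, and each excludes at most a fraction $2^{-k}$ of the $k$-subsets of $U$. A uniformly random $k$-subset of $N$ is therefore good for $x$ with probability at least

$$\frac12\binom{|U|}k\Big/\binom nk\ \ge\ \frac12\Big(\frac s{2n}\Big)^k .$$

Fix a set $Z$ that is good for at least this fraction of $X'$, and let $X''\subseteq X_Z$ be the set of these solutions.

Apply Lemma 2 to the terms $(1-x_i)x_j$ with $i\in Z$ and $j\notin Z$. Let $C$ be a nonempty intersection of a class with $X''$, and let $I\supseteq Z$ be the set of coordinates that equal one throughout $C$.

Suppose that the support $U$ of some $x\in C$ contains an $a$-set $F$ disjoint from $I$. For each pair between $F$ and $U\setminus F$, the product is one at $x$ and zero at some other member of $C$. So all these pairs vary. By Observation 1(a) and (4), every $i\in Z$ is rigid for $(U,F)$. This is impossible because $Z$ is good for $x$.

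Hence each member of $C$ has fewer than $a$ ones outside $I$. This gives $|C|\le\binom n{\le a}$ and thus $T(\mathcal L)\ge|X''|/\binom n{\le a}$. ∎

**Corollary 8.** *Fix $\gamma>0$, and suppose that at least half of the solutions have at least $\gamma n$ ones. For $n\le m\le n^2$,*

$$T(\mathcal L)\ge|X|\,2^{-O(\mu)},\qquad\text{where }\mu=\frac mn\log\frac{2n^2}m .$$

*In particular, $T(\mathcal L)\ge|X|/n^{O(1)}$ if $m=O(n)$.*

*Proof.* Take $s=\gamma n$ and $s'=n$. We have $\binom n{\le a}\le(en/a)^a$ for $a\le n$, and $\binom n{\le a}\le 2^a$ otherwise. So both $\log\binom n{\le a}$ and $k$ are $O(\mu)$. If $k\le s/2$, Theorem 7 applies. Otherwise $n=O(\mu)$ and the claim is trivial. ∎

For $X=\{0,1\}^n$ and $m\ge 5n$, the next result shows that the exponent $\mu$ is optimal up to its logarithmic factor.

**Theorem 9.** *For every $X$ and every $s\in\{0,\dots,n\}$, there is a linearization $\mathcal L$ of size at most $3sn+2n$ with $T(\mathcal L)\le2^{n-s}$. Variable branching suffices.*

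*Proof.* Fix an $s$-set $S\subseteq N$ and impose (3) for all pairs that meet $S$. For each $j\notin S$ impose

$$\sum_{i\notin S\cup\{j\}}y_{ij}\le nx_j,\qquad\sum_{i\notin S\cup\{j\}}(x_i-y_{ij})\le n(1-x_j).$$

These constraints hold at all points $(x,y(x))$. Suppose that the variables outside $S$ are fixed to binary values, and let $i,j\notin S$. The first family forces $y_{ij}=0$ unless $x_i=x_j=1$. The second then forces $y_{ij}=x_i$ if $x_j=1$. So (3) holds for all pairs in each of the $2^{n-s}$ resulting leaves. ∎

### 5.2 Unit Weights and Approximate Bounds

The effect depends neither on large weights nor on insisting on the exact optimal value.

**Theorem 10.** *Let $k\ge3\log n$ be an integer with $m\le k^2/20$, and let $M=\binom n{\le k}<|X|$. There is an easy function $f$, a sum of at most $kn$ distinct terms, for which every cover with fewer than $|X|/M^2$ leaves has a leaf of value less than $-k^2/40$.*

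*Proof.* Map each solution to the set of its first $k$ ones, or to its whole support if that is smaller. Some set $Z$ is the image of at least $|X|/M>1$ solutions. Then $|Z|=k$ and $|X_Z|\ge|X|/M$.

For $i\in Z$ and $j\notin Z$, choose independent uniform signs $d_{ij}$. Let $f$ contain the term $(1-x_i)(1-x_j)$ if $d_{ij}=1$, and $(1-x_i)x_j$ otherwise. Then $f$ vanishes on $X_Z$, and $d_{ij}$ is the coefficient of $y_{ij}$ in $\hat f$.

For a $k$-set $F\subseteq N\setminus Z$, let $V_F\subseteq\mathbb R^{Z\times F}$ be the row space of the corresponding column submatrix of $D$. Let $d_F$ be the restriction of $d$ to $Z\times F$. We count the sign vectors of $V_F$, treating zero as positive.

Any $m+1$ coordinates satisfy a relation $\sum_e\lambda_ev_e=0$ for all $v\in V_F$, with some $\lambda_e<0$. On these coordinates, no $v\in V_F$ is negative exactly where $\lambda$ is. By the lemma of Sauer (1972) and Shelah (1972), a set of sign vectors of length $k^2$ that misses a pattern on every $m+1$ coordinates has at most $\binom{k^2}{\le m}$ members.

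If $\|d_F-v\|_1\le k^2/20$, then $d_F$ differs from the sign vector of $v$ in at most $k^2/20$ positions. The entropy bound gives $\binom{k^2}{\le k^2/20}\le2^{0.29k^2}$. Therefore

$$\Pr\big[\operatorname{dist}_1(d_F,V_F)\le k^2/20\big]\le2^{0.58k^2-k^2}=2^{-0.42k^2}.$$

There are at most $n^k\le2^{k^2/3}$ sets $F$, so we can fix $d$ such that this event occurs for none of them. By linear programming duality, for each $F$,

$$\min\{d_F^T\Delta\mid\Delta\perp V_F,\ \|\Delta\|_\infty\le\tfrac12\}=-\tfrac12\operatorname{dist}_1(d_F,V_F)<-k^2/40 .$$

Suppose that a leaf contains $x,x'\in X_Z$ that differ in all coordinates of some $k$-set $F$. The midpoint of $(x,y(x))$ and $(x',y(x'))$ has $y_{ij}=\frac12$ on $Z\times F$. Adding the minimizer $\Delta$, extended by zeros, keeps this point in $R$. So the leaf has value less than $-k^2/40$. Every other leaf contains at most $M$ members of $X_Z$. ∎

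If $m=o(n^2)$, we can take $k=o(n)$. Hence $T(\mathcal L)\ge|X|\,2^{-o(n)}$ for *every* feasible set $X$. If $k=\lfloor\delta n\rfloor$ for a small constant $\delta>0$, the remaining gap is a constant fraction of the range of $f$.

### 5.3 Three Constraints per Product Are Necessary

The preceding proofs use only the rank of $D$, which never exceeds $p$. To reach $3p$, we also count how often constraints are tight.

We use a theorem of Razborov and Viola (2013); see also Meka et al. (2016, Theorem 1.3). *Suppose that a real multilinear polynomial of degree $d$ has $\nu$ monomials of degree $d$ with nonzero coefficients and pairwise disjoint sets of variables. Then it vanishes on at most a fraction $B\nu^{-1/(d2^{d+1})}$ of $\{-1,1\}^n$, where $B$ is an absolute constant.* The same holds on $\{0,1\}^n$, because the change of variables only rescales the coefficients of top degree.

**Lemma 11.** *For every $\eta>0$ there is a $\kappa\ge1$ with the following property. Every multilinear polynomial $q$ of degree at most two has a set $G_q\subseteq\{0,1\}^n$ of zeros such that*

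- *membership in $G_q$ depends only on a set $J_q$ of at most $\kappa$ coordinates, and*
- *at most $\eta2^n$ zeros of $q$ in $\{0,1\}^n$ lie outside $G_q$.*

*Proof.* Choose $\nu$ such that the above fraction is at most $\eta$ for $d=1,2$. If $q$ has $\nu$ disjoint quadratic monomials, take $G_q=\emptyset$.

Otherwise, a set $J$ of fewer than $2\nu$ variables meets all quadratic monomials, and every assignment to $J$ makes $q$ affine. Call the assignment *short* if this affine function involves fewer than $\nu$ variables. Let $G_q$ consist of the zeros of $q$ that extend a short assignment. Membership depends on at most $\kappa=2\nu+\nu4^\nu$ coordinates. For each assignment that is not short, at most a fraction $\eta$ of its extensions are zeros. ∎

**Theorem 12.** *For all $\varepsilon,\gamma\in(0,1]$ there is a $c>0$ such that the following holds for all sufficiently large $n$. If $|X|\ge\gamma2^n$ and $\mathcal L$ is a linearization of $X$ without auxiliary variables and of size at most $(3-\varepsilon)\binom n2$, then $T(\mathcal L)\ge2^{cn}$.*

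The idea is to compare two counts. About $4p(3/4)^t$ terms vanish at $t$ random binary points. On average, at most $(4-\varepsilon)p(3/4)^t$ of the constraints and lower bounds are tight at all of them. So a constant fraction of the vanishing terms cannot satisfy (4). Given that the $t$ points are optimal for an objective with linearly many random terms, it is then exponentially unlikely that they can share a leaf.

*Proof.* Write $T=T(\mathcal L)$. Choose an integer $t$ with $(2/3)^t\le\varepsilon/252$, and put

$$\theta=(3/4)^t,\qquad\delta=\frac{\varepsilon\theta}{14},\qquad\eta=\frac{\gamma\delta}{16t}.$$

Then $18\cdot2^{-t}\le\delta$. With $\kappa$ from Lemma 11, put

$$\Lambda=\frac{4\kappa}\delta,\qquad b=\frac{\delta^2}{8(\Lambda+3)^2},\qquad r=\Big\lfloor\frac{bn}{2\ln(1/\theta)}\Big\rfloor .$$

Only $r$ depends on $n$.

The counted constraints and the $p$ bounds $y_e\ge0$ are called *rows*. There are at most $(4-\varepsilon)p$ rows. We identify each with the polynomial $q(x)$ that gives its slack at $(x,y(x))$.

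Let $S$ be the set of coordinates that lie in $J_q$ for more than $\Lambda n$ rows. Then $|S|\Lambda n\le4p\kappa$, so at most $|S|n\le\delta p$ pairs meet $S$. A row is *ordinary* if it has a nonzero coefficient on a pair disjoint from $S$.

For a tuple $\xi=(x^1,\dots,x^t)$ of binary vectors, call a pair $\{i,j\}$ *degenerate* if $(x^a_i,x^a_j)$ takes at most two different values for $a=1,\dots,t$. Let $g(\xi)$ be the number of degenerate pairs, and define

$$
\begin{aligned}
\Phi(\xi)&=\#\{q\text{ ordinary}\mid x^1,\dots,x^t\in G_q\}+3g(\xi),\\
\Psi(\xi)&=\#\{(q,a)\mid q\text{ is a row},\ q(x^a)=0,\ x^a\notin G_q\}.
\end{aligned}
$$

*Step 1: admissible terms.* Let $\xi\in X^t$ and $C=\{x^1,\dots,x^t\}$. Call a term *admissible for $\xi$* if it vanishes on $C$ and every $\Delta\in W(C)$ is zero on its pair.

We bound the codimension of $W(C)$ using Observation 1(b):

- The $y$-coefficient vectors of the rows that are not ordinary span a space of dimension at most $\delta p$.
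- At most $\Phi-3g+\Psi$ ordinary rows are tight on all of $C$.
- A bound $y_e\le1$ is tight on all of $C$ only if $e$ is degenerate.

Hence $W(C)$ vanishes identically on at most $\delta p+\Phi+\Psi-2g$ pairs. A degenerate pair has at most three terms that vanish on $C$, and any other pair has at most one. Therefore

$$\#\{\text{terms admissible for }\xi\}\le\delta p+\Phi(\xi)+\Psi(\xi).\tag{9}$$

*Step 2: concentration of $\Phi$.* Let $\xi$ be uniform on $(\{0,1\}^n)^t$, and condition on all its entries in the coordinates $S$.

An ordinary row has a nonzero coefficient on some $x_ix_j$ with $i,j\notin S$. Whatever the other variables are, it cannot vanish for all four values of $(x_i,x_j)$. So $x^1,\dots,x^t\in G_q$ has probability at most $\theta$. A pair disjoint from $S$ is degenerate with probability at most $6\cdot2^{-t}$. The conditional expectation of $\Phi$ is thus at most

$$(4-\varepsilon)\theta p+3(\delta+6\cdot2^{-t})p\le\big((4-\varepsilon)\theta+4\delta\big)p .$$

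The vectors $(x^1_i,\dots,x^t_i)$, $i\notin S$, are independent. Changing one of them changes $\Phi$ by at most $(\Lambda+3)n$. By the bounded differences inequality (McDiarmid 1989), $\Phi$ exceeds its conditional expectation by more than $\delta p$ with probability at most

$$\exp\Big(-\frac{2\delta^2p^2}{(\Lambda+3)^2n^3}\Big)\le e^{-bn},$$

where we used $p\ge n^2/4$. Call $\xi$ *exceptional* if $\Phi(\xi)>((4-\varepsilon)\theta+5\delta)p$. We have shown that at most $e^{-bn}2^{nt}$ tuples are exceptional.

If $\xi\in X^t$ is not exceptional and $\Psi(\xi)\le\delta p$, then (9) bounds the number of admissible terms by

$$\big((4-\varepsilon)\theta+7\delta\big)p=(4-\varepsilon/2)\theta p.\tag{10}$$

*Step 3: a random objective.* For each sequence $\phi$ of $r$ terms with a common zero in $X$, fix a partition of these zeros into at most $T$ classes as in Lemma 2. Consider the following experiment.

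1. Choose $x^1$ uniformly from $X$.
2. Choose $\phi$ uniformly from the $(3p)^r$ sequences of terms that vanish at $x^1$.
3. Choose $x^2,\dots,x^t$ independently and uniformly from the class of $x^1$ for $\phi$.

By Lemma 2, all terms of $\phi$ are admissible for $\xi=(x^1,\dots,x^t)$.

Every possible pair $(\phi,x^1)$ has the same probability $1/(|X|(3p)^r)$. Given $\phi$ and the class, $x^1$ is therefore uniform on that class, just as $x^2,\dots,x^t$ are. It follows that each $x^a$ is uniformly distributed on $X$. Lemma 11 now gives $\mathbb E\Psi\le4pt\eta/\gamma=\delta p/4$, so $\Pr[\Psi>\delta p]\le\frac14$.

Call a class *small* if it has fewer than $|X|(3/4)^r/(4T)$ members. There are at most $(4p)^r$ sequences $\phi$, each with at most $T$ classes. The class of $x^1$ is thus small with probability at most

$$(4p)^r\,T\cdot\frac{|X|(3/4)^r}{4T}\cdot\frac1{|X|(3p)^r}=\frac14 .$$

*Step 4: counting outcomes.* Consider the outcomes $(\phi,\xi)$ for which the class is not small and $\Psi(\xi)\le\delta p$. Together they have probability at least $\frac12$. Each has probability at most

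$$\frac1{|X|(3p)^r}\Big(\frac{4T}{|X|(3/4)^r}\Big)^{t-1}\le\frac{(4T)^{t-1}}{\gamma^t\,2^{nt}\,(4\theta p)^r}.$$

At most $e^{-bn}2^{nt}(4p)^r$ of them have an exceptional tuple. By (10), there are at most $2^{nt}((4-\varepsilon/2)\theta p)^r$ others. Since $\theta^{-r}\le e^{bn/2}$, we conclude that

$$\frac12\le\frac{(4T)^{t-1}}{\gamma^t}\Big(e^{-bn/2}+(1-\varepsilon/8)^r\Big).$$

As $r$ grows linearly in $n$ and $t$ is constant, the claim follows. ∎

The Glover–Woolsey linearization has size $3p$ and $T(\mathcal L)=1$, so the constant $3$ cannot be increased.

### 5.4 The Threshold with Auxiliary Variables

With auxiliary variables, one can write $(x,y)$ as a convex combination of the points $(x',y(x'))$, $x'\in X$. This takes $|X|$ nonnegative variables and $p+n+1$ equations, and it gives $T(\mathcal L)=1$. Asymptotically, no number of auxiliary variables permits fewer constraints without exponential trees.

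**Theorem 13.** *Let $X=\{0,1\}^n$ and $\varepsilon\in(0,1]$. Every linearization $\mathcal L$ of size at most $(1-\varepsilon)\binom n2$ satisfies $T(\mathcal L)\ge2^{\varepsilon^2(n-1)/72}$.*

*Proof.* Write $T=T(\mathcal L)$. Split $N$ into $r=\lceil2/\varepsilon\rceil\le3/\varepsilon$ parts whose sizes differ by at most one. At most $p/r\le\varepsilon p/2$ pairs lie within a part.

For each part $Z$, apply Lemma 2 to the terms $(1-x_i)x_j$ with $i\in Z$ and $j\notin Z$. Some class meets $X_Z$ in a set $C_Z$ of at least $2^{n-|Z|}/T$ points. At most $\log T$ coordinates outside $Z$ are constant on $C_Z$.

Take a maximal family of disjoint pairs in $N\setminus Z$ that do not vary on $C_Z$, and let $\nu$ be its size. On each of these pairs, $C_Z$ omits one of the four possible values. So $(3/4)^\nu\ge1/T$, and $\nu\le2.5\log T$.

Let $S_Z$ consist of the constant coordinates outside $Z$ and the elements of these pairs. Then $|S_Z|\le6\log T$, and every pair that avoids $S_Z$ and is not contained in $Z$ varies on $C_Z$.

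Let $H$ be the set of pairs that join different parts and avoid all sets $S_Z$. By Observation 1(a), a vector $\Delta\in\ker D$ supported on $H$ lies in $W(C_Z)$ for every part $Z$. So it is zero by (4). The columns of $D$ indexed by $H$ are therefore linearly independent, and

$$(1-\varepsilon)p\ge|H|\ge(1-\varepsilon/2)p-6rn\log T .$$

This gives $\log T\ge\varepsilon(n-1)/(24r)\ge\varepsilon^2(n-1)/72$. ∎

## 6 Applications

We state the consequences for three common feasible sets. In each case, the bounds refer to the worst easy objective on that set.

### 6.1 Cardinality Constraints

Let $X$ be given by $\sum_ix_i=\beta$ with $2\le\beta\le n$. Then $\mathcal L_A$ has $n$ equations, and any two columns of $A$ are dependent. Theorem 5 gives

$$T(\mathcal L_A)\ge\binom{n-2}{\beta-2}.$$

For $\beta=2$ this bound equals one, and the 'double selection' result of Mallach (2018b, Theorem 7) shows that it is attained. For larger fixed $\beta$ it has order $n^{\beta-2}$. For bisections, where $\beta=n/2$, it is about a quarter of all feasible solutions. By Theorem 10, every other linearization of the bisections with $o(n^2)$ constraints still needs $2^{n-o(n)}$ leaves.

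### 6.2 Quadratic Knapsack Problem

Let $X$ be given by one inequality with $\beta\ge\frac12\sum_i\alpha_i$. Of any two complementary binary vectors at least one is feasible, so $|X|\ge2^{n-1}$. The compact linearization has at most $2n$ constraints. By Theorem 12, a linearization in $x$ and $y$ with $T(\mathcal L)=2^{o(n)}$ must have $(3-o(1))\binom n2$ of them.

### 6.3 Quadratic Assignment Problem

Let $X$ be the set of $\ell\times\ell$ permutation matrices, so that $n=\ell^2$. Multiplying the $\ell$ row equations by all variables gives $\ell^3$ equations. These imply (3) at fractional points (Mallach 2018b, Theorem 5), so one leaf suffices.

Now let $m=o(\ell^3)$ and apply Theorem 7 with $s=s'=\ell$. Then $a$ and $k$ are $o(\ell)$, so $\binom n{\le a}$ and $(2n/s)^k$ are $\ell^{o(\ell)}$. Hence

$$T(\mathcal L)\ge(\ell!)^{1-o(1)} .$$

Here the compact linearization has the smallest order of size at which almost complete enumeration can be avoided.

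## 7 Conclusion

We have measured what a linearization loses by omitting the Glover–Woolsey inequalities. For assignment constraints, the compact linearization loses nothing. For cardinality and knapsack constraints, it can turn instances that need no branching into instances that need exponentially many leaves. On dense feasible sets, this happens for every linearization in $x$ and $y$ with at most $3-\varepsilon$ constraints per product. These are worst-case statements, and Observation 6 shows that two rounds of cuts in the product variables restore what a compact linearization omits.

Two questions remain open. One is whether the logarithmic factor between Corollary 8 and Theorem 9 is needed. The other is the exact threshold for feasible sets defined by equations, such as bisections, for which our results give its order $n^2$ but not its constant.
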